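\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper,margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{observation}{Observation}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\one}{\mathbf{1}}

\title{Exchange Stability under Symmetric Preferences:\\ A Characterisation of B-, S- and W-utility on Regular Seat Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In \textsc{seat arrangement}, agents are placed on the vertices of a graph, and each derives a utility from her valuations of her neighbours. With symmetric valuations, an exchange-stable arrangement is known to exist if this utility is the best valuation (B-utility), the sum (S-utility), or the worst valuation (W-utility). We prove a converse for regular seat graphs. Fix a degree $d\geq2$, and take any anonymous, monotone, continuous and non-constant way of aggregating $d$ valuations whose comparisons do not depend on the unit or the origin of the valuations. Unless it ranks neighbourhoods exactly as B-, S- or W-utility does, some instance with symmetric preferences, a $d$-regular seat graph and at most $2d+2$ agents has no exchange-stable arrangement. In particular, stability can fail when agents care about their $k$-th best neighbour, for every $1<k<d$, and under every other weighted sum of ranked valuations with nonnegative weights that is not a multiple of B-, S- or W-utility.
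\end{abstract}

\section{Introduction}
\label{sec:intro}
Suppose that a teacher has to divide a class between two tables. The pupils have opinions about one another, and these opinions are mutual. The teacher would like a plan that lasts, so no two pupils should both want to trade places. Whether such a plan exists depends on how a pupil judges a table. She may add up her opinions of the others, look only for a good friend, or only try to avoid someone she dislikes. She may equally well want two good friends, or judge a table by its typical member.

This is an instance of \textsc{seat arrangement} \cite{bodlaender}. Agents with cardinal valuations of each other are assigned to the vertices of a seat graph, and a \emph{utility type} turns an agent's valuations of her neighbours into a utility. An arrangement is \emph{exchange-stable} if no two agents would both gain by swapping seats.

The basic existence results for this model concern symmetric preferences, where two agents always give each other the same valuation. Under S-utility, the sum of the valuations, an exchange-stable arrangement then always exists \cite{massand,bodlaender}. Rodr\'iguez \cite{rodriguez} introduced B-utility and W-utility, under which only the best or only the worst neighbour counts, and proved the same guarantee for both. These three types describe very different attitudes. One might therefore expect that symmetry alone does the work, and that any reasonable utility type has the same guarantee.

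We show that this is not so. On regular seat graphs, and among monotone and continuous types that do not depend on the scale of the valuations, these three are the only ones.

\subsection{Our contribution}
We work with seat graphs in which every seat has the same number $d\geq2$ of neighbours. A utility type is then a function of $d$ valuations, which we take to be anonymous, monotone, continuous and non-constant. It is \emph{scale-free} if its comparisons are unaffected by adding a constant to all valuations or multiplying them by a positive constant. This class contains B-, S- and W-utility, medians, trimmed means, sums of the $k$ best valuations, and all mixtures of these.

Our main result, Theorem~\ref{thm:main}, is that a scale-free type guarantees an exchange-stable arrangement under symmetric preferences on all $d$-regular seat graphs if and only if it is equivalent to B-, S- or W-utility. Every other scale-free type already fails on two disjoint cliques or on a complete bipartite graph, even with strict and positive preferences. It follows that, within this class, existence is guaranteed only for the types under which repeated swapping always terminates.

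The proof has two parts. The first concerns types with a \emph{veto}, meaning that one sufficiently bad neighbour outweighs the others. This part also gives a result without scale-freeness: a strictly increasing type with a veto has the guarantee if and only if it is S-utility after a change of variable (Theorem~\ref{thm:additive}). The second part constructs an instance with no exchange-stable arrangement for agents who care about their $k$-th best neighbour, for every $1<k<d$ (Theorem~\ref{thm:kth}). Table~\ref{tab:results} collects the results.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\hline
Utility type & Exchange-stable arrangement & Source\\
\hline
S-utility & always exists & \cite{massand,bodlaender}\\
B-utility, W-utility & always exists & \cite{rodriguez}\\
$k$-th best neighbour, $1<k<d$ & may not exist & Theorem~\ref{thm:kth}\\
Any other scale-free type & may not exist & Theorem~\ref{thm:main}\\
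Strictly increasing, veto, not additive & may not exist & Theorem~\ref{thm:additive}\\
\hline
\end{tabular}
\caption{Existence under symmetric preferences on $d$-regular seat graphs, $d\geq2$. Types that rank neighbourhoods in the same way are identified.}
\label{tab:results}
\end{table}

\subsection{Related work}
Exchange stability goes back to Alcalde \cite{alcalde}, and \textsc{seat arrangement} to Bodlaender et al.\ \cite{bodlaender}. Most later work uses S-utility, including studies of parameterized complexity \cite{ceylan}, paths and cycles \cite{berriaud}, grids \cite{kawase}, and swaps between neighbours \cite{aziz}. Instances with no stable arrangement under S-utility necessarily have asymmetric preferences. This is a consequence of the potential argument of Bogomolnaia and Jackson \cite{bogomolnaia}, which Massand and Simon \cite{massand} applied to swaps. The paper closest to ours is that of Rodr\'iguez \cite{rodriguez}, which extends this argument to W- and B-utility and gives a polynomial-time algorithm for the latter. Glitzner \cite{glitzner} also considers best neighbours, under a different notion of stability.

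Schelling games give examples of non-existence with symmetric valuations. Agarwal et al.\ \cite{agarwal} obtain one for the average valuation on a tree, using seats of different degrees. Bil\`o et al.\ \cite{bilo} obtain one on a cycle, using a utility that is not monotone. Our instances have neither feature.

Characterisations in the same spirit are known for strategic games. Kukushkin \cite{kukushkin07} showed that, among continuous and strictly increasing aggregation rules, additivity is necessary to guarantee a Nash equilibrium in generalised congestion games. He also related aggregation by the minimum to strong equilibria \cite{kukushkin14}. Harks and Klimm \cite{harks} characterised the continuous cost functions that guarantee pure equilibria in weighted congestion games. Theorem~\ref{thm:additive} is an analogue of Kukushkin's first result, and rests on the additive representation theorems of Debreu \cite{debreu} and Gorman \cite{gorman}. A counterexample in those models may prescribe the players' strategy sets. In \textsc{seat arrangement} any agent may sit anywhere and every move needs a willing partner, so the valuations alone must rule out every arrangement.

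Finally, Deschamps and Gevers \cite{deschamps} obtained a similar list in social choice, namely leximax, utilitarianism and leximin, from axioms that include scale invariance and separability. We make no separability assumption.

\subsection{Paper outline}
Section~\ref{sec:prel} fixes the model. Section~\ref{sec:veto} treats utility types with a veto, and Section~\ref{sec:kth} treats the $k$-th best neighbour. Section~\ref{sec:main} combines them into the characterisation, and Section~\ref{sec:conc} lists some open questions.

\section{Preliminaries}
\label{sec:prel}
Fix an integer $d\geq2$. An instance $I=(P,F,G,U)$ consists of a set $P$ of $n$ agents, their valuations $F$, a $d$-regular seat graph $G$ with $n$ vertices, and a utility type $U$. Preferences are \emph{symmetric} throughout, so $F$ gives each pair of distinct agents a real \emph{score} $f(p,q)=f(q,p)$. They are \emph{strict} if no agent has the same score with two different agents.

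A \emph{utility type} is a continuous and non-constant function $U:\R^d\to\R$ that is nondecreasing in each argument (monotone) and invariant under permutations of the arguments (anonymous). Two types are \emph{equivalent} if they order $\R^d$ in the same way. Write $\one=(1,\dots,1)$, and let $x_{(1)}\geq\dots\geq x_{(d)}$ be the entries of $x\in\R^d$ in sorted order. Then B-, S- and W-utility are $x_{(1)}$, $\sum_i x_i$ and $x_{(d)}$. We say that $U$
\begin{itemize}
\item is \emph{scale-free} if, for all $x,y$, all $\lambda>0$ and all $t\in\R$, we have $U(x)<U(y)$ exactly when $U(\lambda x+t\one)<U(\lambda y+t\one)$;
\item is \emph{normalised} if $U(\lambda x+t\one)=\lambda U(x)+t$ for all $x$, all $\lambda>0$ and all $t\in\R$;
\item has a \emph{veto} if for all $\alpha\leq\beta$ there is an $\ell$ with $U(\ell,\beta,\dots,\beta)<U(\alpha\one)$;
\item is \emph{additive} if it is equivalent to $\sum_i\varphi(x_i)$ for a continuous, strictly increasing $\varphi$.
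\end{itemize}

An \emph{arrangement} is a bijection from $P$ to $V(G)$. The utility of an agent is $U$ applied to her scores with her $d$ neighbours. Agent $p$ \emph{envies} $q$ if swapping their seats strictly increases the utility of $p$. Two agents who envy each other \emph{block}, and an arrangement in which no pair blocks is \emph{exchange-stable}. An instance is \emph{unstable} if it has no exchange-stable arrangement. A type $U$ \emph{guarantees stability} if no instance of type $U$, with symmetric preferences and a $d$-regular seat graph, is unstable.

Our constructions use two seat graphs. One is $2K_{d+1}$, the disjoint union of two cliques, which we call \emph{tables}. The other is the complete bipartite graph $K_{d,d}$.

\begin{observation}
\label{obs:normal}
Every scale-free type is equivalent to a normalised type. A normalised type is Lipschitz and satisfies $x_{(d)}\leq U(x)\leq x_{(1)}$.
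\end{observation}
\begin{proof}
Let $U$ be scale-free. Since it is monotone and non-constant, $U(s\one)<U(t\one)$ for some $s<t$, and hence for all $s<t$. By continuity, each $x$ has a unique number $V(x)$ with $U(x)=U(V(x)\one)$. The function $V$ orders $\R^d$ as $U$ does, and scale-freeness gives $V(\lambda x+t\one)=\lambda V(x)+t$. Any monotone function with this property satisfies $V(t\one)=t$ and $|V(x)-V(y)|\leq\max_i|x_i-y_i|$, which gives the remaining claims.
\end{proof}

\section{Utility types with a veto}
\label{sec:veto}
We begin by comparing possible improvements of a single score. For intervals of positive length, write
\[
[a,b]\succ[a',b'] \quad\text{if}\quad U(b,a',z)>U(a,b',z)\ \text{ for some } z\in\R^{d-2}.
\]
Thus, in some company $z$, an agent would rather have $a$ raised to $b$ than $a'$ raised to $b'$. A \emph{cyclic triple} consists of three intervals with $J_1\succ J_2\succ J_3\succ J_1$. To turn a cyclic triple into an unstable instance, we group the agents into couples and use the veto to keep partners apart.

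\begin{lemma}
\label{lem:couples}
If $U$ has a veto and a cyclic triple, then there is an unstable instance of type $U$ on $2K_{d+1}$.
\end{lemma}
\begin{proof}
Let $J_i=[a_i,b_i]$, with the indices $1,2,3$ read cyclically, and choose $z_i$ such that
\begin{equation}
\label{eq:triple}
U(b_i,a_{i+1},z_i)>U(a_i,b_{i+1},z_i).
\end{equation}
Create $d+1$ couples $\{p_i,q_i\}$. For $i\in\{1,2,3\}$, again cyclically, set
\[
f(p_{i-1},p_i)=f(q_{i-1},q_i)=a_i,\qquad f(p_{i-1},q_i)=f(q_{i-1},p_i)=b_i.
\]
For $i\leq3<r$, all four scores between couples $i$ and $r$ equal entry $r-3$ of $z_i$. All other scores between different couples are $0$. Let $\alpha$ and $\beta$ be the smallest and largest scores defined so far. Partners have score $\ell$, where $U(\ell,\beta,\dots,\beta)<U(\alpha\one)$.

Take any arrangement. If one table holds a whole couple, then so does the other. Choose one agent from each of these two couples. Each has utility at most $U(\ell,\beta,\dots,\beta)$, and would have at least $U(\alpha\one)$ after they swap. Hence they block.

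Otherwise every couple is split, and partners see the same multiset of scores. Two of $p_1,p_2,p_3$ share a table, say $p_{i-1}$ and $p_i$. Then $p_i$ and $q_i$ have utility at most $U(a_i,b_{i+1},z_i)$, and would have at least $U(b_i,a_{i+1},z_i)$ after swapping with each other. By \eqref{eq:triple} they block.
\end{proof}

\begin{lemma}
\label{lem:rates}
A normalised type with no cyclic triple is the maximum, the mean, or the minimum.
\end{lemma}
\begin{proof}
Let $\Omega$ be the set of points with distinct entries at which $U$ is differentiable. A Lipschitz function is differentiable almost everywhere (Rademacher's theorem), so $\Omega$ has full measure. At $x\in\Omega$, the gradient $g$ has nonnegative entries that sum to $1$. Whenever $x_r>x_s$ and $(g_r,g_s)\neq(0,0)$, call $g_r/g_s\in[0,\infty]$ a \emph{rate} of $U$.

Let $\rho=g_r/g_s$ be a rate, and let $u>v$. A map $x\mapsto\lambda x+t\one$ moves $(x_r,x_s)$ to $(u,v)$ and preserves the gradient. So there is a $z$ such that, for all $a,b>0$,
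\[
U(u+\varepsilon a,v,z)-U(u,v+\varepsilon b,z)=\varepsilon(g_ra-g_sb)+o(\varepsilon).
\]
For all small $\varepsilon>0$, it follows that $[u,u+\varepsilon a]\succ[v,v+\varepsilon b]$ if $\rho>b/a$, and that the reverse relation holds if $\rho<b/a$.

Now let $\rho$ and $\rho'$ be rates, possibly equal, and consider
\[
J_1=[2,2+\varepsilon],\qquad J_2=[1,1+\varepsilon c],\qquad J_3=[0,\varepsilon c^2].
\]
If $\rho^2>\rho'$, choose $c>0$ with $\rho^2>c^2>\rho'$. Then $\rho$ gives $J_1\succ J_2\succ J_3$ and $\rho'$ gives $J_3\succ J_1$, for small $\varepsilon$. If $\rho^2<\rho'$, choosing $\rho^2<c^2<\rho'$ gives the opposite cycle. Hence $\rho^2=\rho'$ for all rates $\rho,\rho'$. There is therefore a single rate, and it is $\infty$, $1$ or $0$.

If the rate is $\infty$, then at each point of $\Omega$ only the largest entry has a nonzero partial derivative. If it is $1$, all partial derivatives are equal. If it is $0$, only the smallest entry has a nonzero partial derivative. So $U$ has almost everywhere the same gradient as the maximum, the mean, or the minimum. The difference of the two functions is Lipschitz with gradient zero almost everywhere, so it is constant. It vanishes at the origin.
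\end{proof}

These two lemmas are all that the main theorem needs from this section. Lemma~\ref{lem:couples} does not assume scale-freeness, and we can also combine it with the following classical result \cite{debreu,gorman}. A continuous, strictly increasing $U:\R^d\to\R$ orders $\R^d$ in the same way as some sum $\sum_i\varphi_i(x_i)$ of continuous functions, provided that
\begin{itemize}
\item $d\geq3$, and the order that $U$ induces on any two coordinates does not depend on the values of the others; or
\item $d=2$, and $U(b_1,a_2)=U(b_2,a_1)$ and $U(b_2,a_3)=U(b_3,a_2)$ together imply $U(b_3,a_1)=U(b_1,a_3)$ (the Thomsen condition).
\end{itemize}

\begin{theorem}
\label{thm:additive}
Let $U$ be a utility type that is strictly increasing in each argument and has a veto. Then $U$ guarantees stability if and only if it is additive.
\end{theorem}
\begin{proof}
An additive type has the same blocking pairs as S-utility with scores $\varphi(f(p,q))$, so it guarantees stability. Conversely, let $U$ guarantee stability. By Lemma~\ref{lem:couples} it has no cyclic triple.

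Let $d\geq3$. We cannot have $J_1\succ J_2\succ J_1$, because lowering the right endpoint of $J_2$ slightly would give a $J_3$ with $J_2\succ J_3\succ J_1$. Suppose that $U(x,z)>U(y,z)$ and $U(x,z')<U(y,z')$, where $x,y\in\R^2$. By monotonicity and anonymity we may assume $x_1>y_1$ and $x_2<y_2$. Then $[y_1,x_1]\succ[x_2,y_2]\succ[y_1,x_1]$, which is impossible. So $U(x,z)>U(y,z)$ implies $U(x,z')\geq U(y,z')$. Applying this to a slightly smaller $x$ makes the second inequality strict. Thus the first condition above holds.

Let $d=2$, and assume the two hypotheses of the Thomsen condition. By anonymity and strict monotonicity, the three differences $b_i-a_i$ have the same sign. If they are zero the conclusion holds. Otherwise, exchanging the letters $a$ and $b$ if necessary, they are positive. If the conclusion fails, then after exchanging the indices $1$ and $3$ if necessary, $U(b_3,a_1)>U(b_1,a_3)$. Raise $b_1$ slightly, and then raise $b_2$ by a sufficiently small amount. The intervals $[a_i,b_i]$ now form a cyclic triple, a contradiction.

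In both cases $U$ is represented by a sum $\sum_i\varphi_i(x_i)$. By anonymity, every permutation of the $\varphi_i$ represents it too. Adding all these representations shows that $U$ is additive, with $\varphi=\sum_i\varphi_i$.
\end{proof}

\section{The $k$-th best neighbour}
\label{sec:kth}
In this section $U(x)=x_{(k)}$, where $1<k<d$. Put $j=d+1-k$, so that $j,k\geq2$ and the $k$-th best neighbour is also the $j$-th worst. This type has no veto, so we cannot keep two agents apart by giving them a very low score. We use counting arguments instead.

An arrangement on either of our seat graphs divides the agents into two \emph{sides} $X$ and $Y$ of equal size: the two tables, or the two colour classes. We describe scores by symmetric \emph{weights} $w$, which are read in one of two modes. Each mode also fixes two parameters $h$ and $\kappa$.
\begin{center}
\begin{tabular}{llllll}
\hline
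Mode & Seat graph & $n$ & Scores & $h$ & $\kappa$\\
\hline
table & $2K_{d+1}$ & $2j+2k$ & $f=-w$ & $j$ & $j$\\
bipartite & $K_{d,d}$ & $2j+2k-2$ & $f=w$ & $k-1$ & $k$\\
\hline
\end{tabular}
\end{center}

A \emph{list} of agent $p$ is a set $L\subseteq P\setminus\{p\}$ such that $w(p,q)>w(p,r)$ for all $q\in L$ and $r\notin L\cup\{p\}$. It consists of her worst enemies in table mode, and of her best friends in bipartite mode.

\begin{observation}
\label{obs:envy}
Let $p\in X$ and $q\in Y$, and let $L$ be a list of $p$. In either mode, $p$ envies $q$ if
\begin{enumerate}
\item[(a)] $|L|=2\kappa-1$ and $|L\cap X|\geq\kappa$, or
\item[(b)] $|L|=2h$ and $|L\cap(X\cup\{q\})|\geq h+1$.
\end{enumerate}
\end{observation}
\begin{proof}
In table mode, the neighbours of $p$ change from $X\setminus\{p\}$ to $Y\setminus\{q\}$. Under either condition, at least $j$ of them are in $L$ before the swap and at most $j-1$ afterwards. In bipartite mode, they change from $Y$ to $(X\setminus\{p\})\cup\{q\}$. At most $k-1$ of them are in $L$ before the swap and at least $k$ afterwards.
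\end{proof}

Call an agent \emph{eager} if her side contains at least $\kappa$ members of a list of hers of size $2\kappa-1$, or at least $h+1$ members of one of size $2h$. She then envies everyone on the other side. Call her \emph{willing} if her side contains at least $h$ members of a list of hers of size $2h$. She then envies every member of that list on the other side.

Although weights are symmetric, lists need not be. Given a set $L(p)\subseteq P\setminus\{p\}$ for each agent, say that $p\to q$ is a \emph{one-way arc} if $q\in L(p)$ and $p\notin L(q)$.

\begin{observation}
\label{obs:lists}
If the one-way arcs form no directed cycle, there are symmetric weights under which each $L(p)$ is a list of $p$.
\end{observation}
\begin{proof}
Number the agents by a bijection $\tau:P\to\{1,\dots,n\}$ that increases along one-way arcs. Give $\{p,q\}$ weight $n+1$ if each lies in the other's set, weight $\tau(p)$ if $p\to q$ is a one-way arc, and weight $0$ if neither lies in the other's set. Then $w(p,q)\geq\tau(p)$ exactly when $q\in L(p)$.
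\end{proof}

We give three constructions. The first two deal with the cases where $j$ and $k$ differ by at most one.

\begin{lemma}
\label{lem:path}
In either mode, there is an unstable instance if $h\geq2$ and $n=4h$.
\end{lemma}
\begin{proof}
The agents are $1,\dots,4h$, and the \emph{mates} of an agent are the other $2h-1$ agents of the same parity. For $i\geq2$, let $L(i)$ consist of the mates of $i$ together with $i-1$. Let $L(1)$ consist of the mates of $1$ other than $2h+3$, together with $2$ and $2h+2$. All these sets have size $2h$. The one-way arcs are $i\to i-1$ for $i\geq3$, and $2h+3\to1\to2h+2$. They form no cycle, so Observation~\ref{obs:lists} applies.

Take any arrangement, and name the sides so that $X$ contains $h+t$ even agents, with $t\geq0$. Then $Y$ contains $h+t$ odd agents. Call the even agents in $X$ and the odd agents in $Y$ \emph{crowded}.

\textbf{Case 1:} $t\geq2$. Every crowded agent other than $1$ is eager. Both sides contain such an agent, and these two agents block.

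\textbf{Case 2:} $t=1$. A crowded agent $i\geq2$ has $h$ mates on her side, so she is willing. Agent $i-1$ is on the other side if crowded. If $i-1$ is not crowded, she is on the side of $i$, and $i$ is eager. Hence, if $i-1$ is not crowded while $i$ and $i+1$ are, then $i$ and $i+1$ block.

Suppose that this never happens. Let $1,\dots,r$ be the longest initial segment of crowded agents, possibly empty. Every later crowded agent is immediately preceded by an uncrowded one. There are $2h+2$ crowded and $2h-2$ uncrowded agents, so $4\leq r\leq2h+2$. In particular $1\in Y$ and $2\in X$, and the agents $2h+2$ and $2h+3$ are not both crowded. Agent $1$ has $h$ mates in $Y$, and if $2h+3$ is one of them, then $2h+2\in Y$. So $1$ is willing, and $1$ and $2$ block.

\textbf{Case 3:} $t=0$. Every agent has $h-1$ mates on her side, so $i\geq2$ is willing if $i-1$ is on her side. Of the pairs $\{1,2\},\{3,4\},\dots$, equally many lie within $X$ and within $Y$. If there is one in each, their even members block. So assume that all these pairs are split. Then an odd agent $i\geq3$ is willing whenever $i$ and $i-2$ are on different sides.

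If the side changes at least twice along $1,3,\dots,4h-1$, we obtain two willing odd agents, other than $1$, on opposite sides, and they block. Otherwise we may assume that the odd agents in $X$ are $1,3,\dots,2h-1$. Then $2h+1\in Y$ is willing and $2h+2\in X$. Agent $1$ has the $h$ list members $3,5,\dots,2h-1,2h+2$ on her side. So $1$ and $2h+1$ block.
\end{proof}

\begin{lemma}
\label{lem:ladder}
In table mode, there is an unstable instance if $h\geq3$ and $n=4h-2$.
\end{lemma}
\begin{proof}
Recall that $\kappa=h$. Put $m=2h-1$, and create agents $a_1,\dots,a_m$ and $b_1,\dots,b_m$. Set
\[
w(a_i,b_{i+1})=3i\quad(i<m),\qquad w(a_1,a_m)=4,\qquad w(a_m,b_2)=5,
\]
and the same with the letters $a$ and $b$ exchanged. All other pairs with the same letter or the same index have weight $3m$, and the remaining pairs have weight $0$.

Each agent has a short list of size $2h-1$ and a long list of size $2h$. For $i<m$, the short list of $a_i$ consists of $b_i$ and the other $a$-agents, and her long list adds $b_{i+1}$. The short list of $a_m$ is $\{a_2,\dots,a_{m-1},b_{m-1},b_m\}$, and her long list adds $b_2$. The lists of the $b$-agents are obtained by exchanging the letters.

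Suppose that some arrangement is exchange-stable. Let $C=\{i:a_i\in X\}$ and $D=\{i:b_i\in Y\}$. Then $|C|=|D|$, and we name the sides so that $|C|\geq h$. If $|C|>h$, both sides contain an eager agent. So $|C|=|D|=h$. Moreover,
\begin{equation}
\label{eq:closed}
i\in C\cap D\ \text{ and }\ i<m\quad\Longrightarrow\quad i+1\in C\cup D,
\end{equation}
since otherwise $a_i$ and $b_i$ are both willing and block.

If $C=D$, then \eqref{eq:closed} gives $C=\{h,\dots,m\}$. As $h\geq3$, the side of $a_m$ contains $a_h,\dots,a_{m-1}$ and $b_2$, so she is willing. The same holds for $b_m$, and the two block.

Hence $C\neq D$. For $i<m$, agent $a_i\in X$ is eager if $i\in C\setminus D$, and agent $b_i\in Y$ is eager if $i\in D\setminus C$. So one of these two differences is $\{m\}$. Exchanging both the letters and the sides if necessary, we have $C\setminus D=\{m\}$ and $D\setminus C=\{r\}$ with $r<m$. Since $b_r\in Y$ is eager, nobody in $X$ is eager.

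Both $a_m$ and $b_m$ lie in $X$. The short list of $a_m$ meets $X$ in $b_m$ and in at least $h-2$ of the $a$-agents. As she is not eager, we must have $1\in C$ and $m-1\in D$. Then also $1\in D$. So the short list of $b_m$ meets $X$ in $a_m$ and in $h-2$ of the $b$-agents. As she is not eager, $m-1\notin C$, and therefore $r=m-1$. Starting from $1\in C\cap D$, condition \eqref{eq:closed} now gives $\{1,\dots,m-2\}\subseteq C\cap D$. Thus $2h-3\leq h-1$, contradicting $h\geq3$.
\end{proof}

The third construction has two groups of agents, a \emph{core} and a \emph{padding}. If either group has more than half of its members on one side, one of those members will be eager. This forces both groups to split evenly, and the core will then contain a blocking pair.

We describe the core by the three core agents that each member leaves off her list. For even $N\geq8$ and $x\in\Z_N$, let
\[
T(-1)=\{-2,0,2\},\qquad T(0)=\{-2,1,2\},\qquad T(x)=\{x-1,x+1,x+2\}\ \text{ otherwise}.
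\]
The two exceptions serve to break the cycles of one-way arcs. A \emph{run} of a proper subset of $\Z_N$ is a maximal interval of consecutive elements of that subset.

\begin{lemma}
\label{lem:core}
The sets $T(x)$ have the following properties.
\begin{enumerate}
\item[(a)] Their one-way arcs form no directed cycle.
\item[(b)] Every $Z\subseteq\Z_N$ of size $N/2+t$, with $t\geq1$, has a member $x$ with $|T(x)\cap Z|\leq t$.
\item[(c)] For every partition of $\Z_N$ into equal sides $X$ and $Y$, there are $p\in X$ and $q\in Y$ with $|T(p)\cap(X\cup\{q\})|\leq1$ and $|T(q)\cap(Y\cup\{p\})|\leq1$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The one-way arcs are $x\to x+2$ for $0\leq x\leq N-3$, together with $N-1\to0$ and $N-1\to2$. All go forwards in the order $1,3,\dots,N-1,0,2,\dots,N-2$.

(b) This is trivial for $t\geq3$. For $t=2$, the set $Z$ is a proper subset, and the last element of a run will do, because $x+1\in T(x)$ for all $x$.

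Let $t=1$, and suppose that $|T(x)\cap Z|\geq2$ for all $x\in Z$. Let $Z$ have $g$ runs, and let $c=N/2-1\geq3$ be the size of its complement. A run that starts outside $\{-1,0\}$ has length at least three. The gap after a run has length one, except that it may have length two if the run ends at $-1$. At most one run starts in $\{-1,0\}$. Such a run contains $0$, and in that case no run ends at $-1$. So either $|Z|\geq3g$ and $c\leq g+1$, or $|Z|\geq3g-2$ and $c=g$. Both give $|Z|\geq3c-3>c+2=|Z|$, a contradiction.

(c) Call a pair as in the statement \emph{good}. Call $x$ \emph{loose} if at most one member of $T(x)$ is on its side. Two loose elements on opposite sides form a good pair if neither lies in the other's set $T$. This is so whenever their cyclic distance is at least three and the pair is not $\{-1,2\}$.

Consider the runs of both sides. A run is \emph{long} if it has at least two elements, and the element just before a long run is its \emph{herald}. The following elements are loose:
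\begin{itemize}
\item every $x\neq0$ that forms a run by itself;
\item every $x\notin\{-1,0\}$ that starts a run of length two;
\item every herald other than $-1$.
\end{itemize}
The sides have equal sizes and equally many runs, so they contain the same number $e$ of pairs $\{x,x+1\}$. If $e=0$, then $\{1,4\}$ is good. From now on $e\geq1$, so each side has a long run.

\textbf{Case 1:} $-2,-1$ lie on one side, say $X$, and $0,1\in Y$. Let $q\in Y$ be the herald of the run that ends at $-1$. Since $|Y|\geq4$, we have $3\leq q\leq N-3$.
\begin{itemize}
\item Suppose that $2\in Y$. Then $-1$ is loose, and $\{-1,q\}$ is good unless $q=N-3$. If $q=N-3$, then $\{-2,-1\}$ is a run and $-2$ is loose. As $e\geq2$, the side $X$ has another long run, with a herald $q'$ satisfying $2\leq q'\leq N-6$. The pair $\{-2,q'\}$ is good.
\item Suppose that $2,3\in X$. Then $0$ is loose and $e\geq2$. So $Y$ has a long run other than $\{0,1\}$, with a herald $p$ satisfying $3\leq p\leq N-5$. The pair $\{p,0\}$ is good.
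\item Suppose that $2\in X$ and $3\in Y$. Then $2$ is loose and $q\geq4$. The pair $\{2,q\}$ is good if $q\geq5$. It is also good if $q=4$, because then $T(2)\subseteq Y$ and $2\notin T(4)$.
\end{itemize}

\textbf{Case 2:} Case 1 does not apply. If $-1$ is a herald, it now forms a run by itself, so every herald is loose. Let $p$ and $q$ be the heralds of two long runs on opposite sides. We claim that they form a good pair unless one of these runs has length two and is immediately followed by the other.

Indeed, if the pair is not good, we may assume that the inequality for $p$ fails, so $q\in T(p)$. Neither $p-1$ nor $p+1$ is a herald. If $p=-1$ and $q=2$, then all of $T(p)$ is on the other side, and the inequality holds. This leaves $q=p+2$, or $p=0$ and $q=-2$, and both are of the excepted kind.

We may therefore assume that the exception applies to every two long runs on opposite sides. A run touches at most two others, so each side has at most two long runs. If one side had one and the other had two, the single run would have length two, giving both $e=1$ and $e\geq2$. If both sides have two, then $N=8$ and all runs have length two. The elements $1,2,4,5$ are then loose, and one of $\{1,4\}$ and $\{2,5\}$ meets both sides and is good.

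Finally, suppose that each side has one long run. Then $e=1$, these runs are $\{x,x+1\}$ and $\{x+2,x+3\}$ for some $x$, and all other runs have length one. The pair $\{x+4,x+7\}$ is good unless $x\in\{-7,-5,-4\}$. The pair $\{x-2,x+2\}$ is good unless $x\in\{-3,-2,2\}$. These two sets are disjoint modulo any even $N\geq8$.
\end{proof}

The padding must be available in every sufficiently large even size. We place its members on a circle and let each list those who are furthest away.

\begin{lemma}
\label{lem:padding}
Let $M=2\kappa+2s$ with $s\geq0$. For $x\in\Z_M$, let $L(x)$ be the set of the $2\kappa-1$ elements at cyclic distance more than $s$ from $x$. Every $Z\subseteq\Z_M$ with $|Z|>M/2$ has a member $x$ with $|L(x)\cap Z|\geq\kappa$.
\end{lemma}
\begin{proof}
This is clear for $s=0$, so let $s\geq1$. Write $|Z|=\kappa+s+t$ with $t\geq1$, and suppose that the claim fails. Then every member of $Z$ has at least $s+t$ other members within distance $s$.

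For $x\in\Z$, let $\chi(x)$ be $1$ if $x\bmod M\in Z$, and $-1$ otherwise. Define $\Phi:\Z\to\Z$ by $\Phi(0)=0$ and
\[
\Phi(x)-\Phi(x-1)=\chi(x)+\chi(x-s).
\]
Then $\Phi(x+M)=\Phi(x)+4t$. Call $x$ a \emph{rise} if $\Phi(x)>\Phi(x-1)$. Rises exist, and $\chi(x)=1$ at every rise $x$. Hence, at a rise, at least $s+t$ of the $2s$ integers $x-s+1,\dots,x+s$ have $\chi=1$, and
\[
\Phi(x+s)-\Phi(x)=\sum_{y=x-s+1}^{x+s}\chi(y)\geq2t.
\]
The first $x'>x$ with $\Phi(x')\geq\Phi(x)+2t$ is again a rise, and $x'\leq x+s$. Repeating this step shows that the average slope of $\Phi$ is at least $2t/s$. That slope is $4t/M$, so $M\leq2s$, a contradiction.
\end{proof}

\begin{lemma}
\label{lem:combined}
In either mode, there is an unstable instance if $h\geq2$ and $n=2h+4+M$, where $M=0$ or $M\geq2\kappa$.
\end{lemma}
\begin{proof}
Let the core be $\Z_N$, with $N=2h+4$, and give each core agent the set $L(x)=\Z_N\setminus(T(x)\cup\{x\})$, of size $2h$. The number $M$ is even. If it is positive, add $M$ padding agents with the sets from Lemma~\ref{lem:padding}. The only one-way arcs are those of $T$, reversed. By Lemma~\ref{lem:core}(a) and Observation~\ref{obs:lists}, there are weights that make all these sets lists.

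Take any arrangement, and let $X$ contain $N/2+t$ core agents, with $t\geq0$. If $t\geq1$, then Lemma~\ref{lem:core}(b) gives a core agent in $X$ with at least $(h+2+t)-1-t=h+1$ list members on her side. She is eager. The side $Y$ contains $M/2+t$ padding agents, and one of them is eager by Lemma~\ref{lem:padding}. These two agents block.

If $t=0$, take $p$ and $q$ from Lemma~\ref{lem:core}(c). The set $X\cup\{q\}$ contains $h+2$ core agents other than $p$, and at least $h+1$ of them are in $L(p)$. So $p$ envies $q$ by Observation~\ref{obs:envy}(b). In the same way $q$ envies $p$.
\end{proof}

\begin{theorem}
\label{thm:kth}
For every $1<k<d$, there is an instance with symmetric preferences, utility type $U(x)=x_{(k)}$ and seat graph $2K_{d+1}$ or $K_{d,d}$ that has no exchange-stable arrangement.
\end{theorem}
\begin{proof}
If $k=2$, apply Lemma~\ref{lem:combined} in table mode with $M=0$. If $k\geq3$, then $h\geq2$ in both modes, and the following cases cover all values of $j$.
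\begin{center}
\begin{tabular}{llll}
\hline
Case & Mode & Size & Construction\\
\hline
$k\geq j+2$ & table & $M=2k-4\geq2\kappa$ & Lemma~\ref{lem:combined}\\
$k=j+1$ & bipartite & $n=4h$ & Lemma~\ref{lem:path}\\
$k=j$ & table & $n=4h$ & Lemma~\ref{lem:path}\\
$k=j-1$ & table & $n=4h-2$, $h\geq4$ & Lemma~\ref{lem:ladder}\\
$k\leq j-2$ & bipartite & $M=2j-4\geq2\kappa$ & Lemma~\ref{lem:combined}\\
\hline
\end{tabular}
\end{center}
In each case the lemma in the last column gives the required instance.
\end{proof}

\section{Scale-free utility types}
\label{sec:main}
We can now prove the characterisation. The link between the two previous sections is that, on negative scores of very different magnitudes, a scale-free type follows the $k$-th best neighbour for some $k$.

\begin{theorem}
\label{thm:main}
Let $d\geq2$, and let $U:\R^d\to\R$ be a scale-free utility type. For instances of type $U$ with symmetric preferences and a $d$-regular seat graph, the following are equivalent.
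\begin{enumerate}
\item[(i)] $U$ is equivalent to B-utility, S-utility or W-utility.
\item[(ii)] In every instance, every sequence of swaps by blocking pairs is finite.
\item[(iii)] Every instance has an exchange-stable arrangement.
\item[(iv)] Every instance on $2K_{d+1}$ or $K_{d,d}$ with strict preferences and positive integer scores has an exchange-stable arrangement.
\end{enumerate}
\end{theorem}
\begin{proof}
That (i) implies (ii) is the known potential argument \cite{massand,rodriguez}, which we recall. Let $v_1<v_2<\cdots$ be the scores in the instance. Put $\varphi(v_i)=(d+1)^i$ for B-utility, $\varphi(v_i)=v_i$ for S-utility, and $\varphi(v_i)=-(d+1)^{-i}$ for W-utility. An agent whose utility increases also increases the sum of $\varphi$ over her scores with her neighbours. So a swap by a blocking pair increases the sum of $\varphi$ over all edges, and no arrangement is visited twice. Clearly (ii) implies (iii), and (iii) implies (iv).

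Now suppose that (i) fails. By Observation~\ref{obs:normal} we may take $U$ to be normalised. Let $\eta_i$ be the value of $U$ on a vector with $i$ ones and $d-i$ zeros, so that $0=\eta_0\leq\dots\leq\eta_d=1$. Let $k$ be the least index with $\eta_k=1$, and put $c=1-\eta_{k-1}\in(0,1]$. We claim that
\begin{equation}
\label{eq:sandwich}
U(x)\geq x_{(k)}\ \text{ for all }x,\qquad U(x)\leq c\,x_{(k)}\ \text{ for all }x\leq0.
\end{equation}
For the first inequality, lower the $k$ largest entries to $x_{(k)}$ and the others to $x_{(d)}$. The resulting vector has value $x_{(d)}+(x_{(k)}-x_{(d)})\eta_k=x_{(k)}$. For the second, raise the $k-1$ largest entries to $0$ and the others to $x_{(k)}$. The resulting vector has value $x_{(k)}-x_{(k)}\eta_{k-1}=c\,x_{(k)}$.

\textbf{Case 1:} $k=1$. By \eqref{eq:sandwich} and Observation~\ref{obs:normal}, $U$ is B-utility, which we have excluded.

\textbf{Case 2:} $k=d$. For $\ell<\beta$ we have $U(\ell,\beta,\dots,\beta)=\beta-c(\beta-\ell)$, so $U$ has a veto. By Lemma~\ref{lem:rates} it has a cyclic triple, and Lemma~\ref{lem:couples} gives an unstable instance.

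\textbf{Case 3:} $1<k<d$. Take the instance from Theorem~\ref{thm:kth}, with scores $v_1<v_2<\cdots$, and replace each $v_i$ by $-(c/2)^i$. This preserves the order of the scores, so the instance remains unstable for the $k$-th best neighbour. If $x$ and $y$ are vectors of new scores with $x_{(k)}<y_{(k)}$, then \eqref{eq:sandwich} gives
\[
U(x)\leq c\,x_{(k)}<\tfrac{c}{2}\,x_{(k)}\leq y_{(k)}\leq U(y).
\]
So every pair that blocks for the $k$-th best neighbour also blocks under $U$, and the instance is unstable under $U$.

We have found an unstable instance of type $U$ on one of the two graphs. Its instability follows from finitely many strict inequalities between values of $U$. By continuity, these survive a small perturbation that makes the scores of different pairs distinct and rational. By scale-freeness, they also survive the shift and rescaling that make all scores positive integers. Hence (iv) fails.
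\end{proof}

Weighted sums of ranked valuations, with nonnegative weights that are not all zero, are scale-free. Two of them are equivalent only if their weights are proportional, so we obtain the following.

\begin{corollary}
Let $U(x)=\sum_i\omega_ix_{(i)}$, where $\omega\in\R^d$ is nonnegative and nonzero. Then $U$ guarantees an exchange-stable arrangement under symmetric preferences on all $d$-regular seat graphs if and only if $\omega$ is a multiple of $(1,0,\dots,0)$, $(1,\dots,1)$ or $(0,\dots,0,1)$.
\end{corollary}

For every $d\geq3$, this rules out the median, the sum of the two best valuations, and every mixture that gives positive weight to at least two of B-, S- and W-utility.

\section{Conclusion}
\label{sec:conc}
We have determined the scale-free utility types for which symmetric preferences guarantee an exchange-stable arrangement on regular seat graphs. In every degree $d\geq2$ they are exactly B-, S- and W-utility, and every other scale-free type has a counterexample with at most $2d+2$ agents. Within this class, the potential argument therefore accounts for every such guarantee.

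For arbitrary seat graphs, Theorem~\ref{thm:main} gives a necessary condition. A rule that is a scale-free type in each degree, and always admits an exchange-stable arrangement under symmetric preferences, must agree with one of the three types in each degree. This condition is not sufficient: the average is equivalent to S-utility in each degree, but fails on a tree \cite{agarwal}. We have not determined which ways of comparing seats of different degrees preserve the guarantee.

Two further questions remain open. One is to classify the types that are not scale-free, beyond the strictly increasing types with a veto covered by Theorem~\ref{thm:additive}. The other is the complexity of deciding whether an exchange-stable arrangement exists, under symmetric preferences, for the types that do not guarantee one.

\begin{thebibliography}{99}
\bibitem{agarwal} A.~Agarwal, E.~Elkind, J.~Gan, and A.~A. Voudouris. Swap stability in Schelling games on graphs. arXiv:1909.02421, 2019.
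\bibitem{alcalde} J.~Alcalde. Exchange-proofness or divorce-proofness? Stability in one-sided matching markets. \emph{Economic Design}, 1:275--287, 1994.
\bibitem{aziz} H.~Aziz, G.~Lisowski, M.~Suzuki, and J.~Vollen. Neighborhood stability in assignments on graphs. arXiv:2407.05240, 2024.
\bibitem{berriaud} D.~Berriaud, A.~Constantinescu, and R.~Wattenhofer. Stable dinner party seating arrangements. arXiv:2305.09549, 2023.
\bibitem{bilo} D.~Bil\`o, V.~Bil\`o, P.~Lenzner, and L.~Molitor. Tolerance is necessary for stability: Single-peaked swap Schelling games. arXiv:2204.12599, 2022.
\bibitem{bodlaender} H.~L. Bodlaender, T.~Hanaka, L.~Jaffke, H.~Ono, Y.~Otachi, and T.~C. van~der Zanden. Hedonic seat arrangement problems. arXiv:2002.10898, 2020.
\bibitem{bogomolnaia} A.~Bogomolnaia and M.~O. Jackson. The stability of hedonic coalition structures. \emph{Games and Economic Behavior}, 38(2):201--230, 2002.
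\bibitem{ceylan} E.~Ceylan, J.~Chen, and S.~Roy. Optimal seat arrangement: What are the hard and easy cases? arXiv:2305.10381, 2023.
\bibitem{debreu} G.~Debreu. Topological methods in cardinal utility theory. In \emph{Mathematical Methods in the Social Sciences, 1959}, pages 16--26. Stanford University Press, 1960.
\bibitem{deschamps} R.~Deschamps and L.~Gevers. Leximin and utilitarian rules: A joint characterization. \emph{Journal of Economic Theory}, 17(2):143--163, 1978.
\bibitem{glitzner} F.~Glitzner. Designing pairwise-stable agent seating arrangements. arXiv:2607.27102, 2026.
\bibitem{gorman} W.~M. Gorman. The structure of utility functions. \emph{Review of Economic Studies}, 35(4):367--390, 1968.
\bibitem{harks} T.~Harks and M.~Klimm. On the existence of pure Nash equilibria in weighted congestion games. \emph{Mathematics of Operations Research}, 37(3):419--436, 2012.
\bibitem{kawase} S.~Kawase and S.~Miyazaki. Computational complexity of envy-free and exchange-stable seat arrangement problems on grid graphs. arXiv:2411.10719, 2024.
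\bibitem{kukushkin07} N.~S. Kukushkin. Congestion games revisited. \emph{International Journal of Game Theory}, 36:57--83, 2007.
\bibitem{kukushkin14} N.~S. Kukushkin. Strong equilibrium in games with common and complementary local utilities. MPRA Paper 55499, 2014.
\bibitem{massand} S.~Massand and S.~Simon. Graphical one-sided markets. In \emph{Proceedings of IJCAI}, 2019.
\bibitem{rodriguez} J.~Rodr\'iguez. Seat arrangement problems under B-utility and W-utility. arXiv:2406.09965, 2024.
\end{thebibliography}

\end{document}
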